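# Isolated Hidden Symmetries of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network has full functional dimension when neuron scaling accounts for every infinitesimal change of parameters that preserves its function. This condition can be tested numerically, and it has been used as a stand-in for the absence of hidden symmetries. How far apart can the two be? For width $n\ge17$, depth $d\ge10$, scalar output and any input dimension from $2$ to $n$, we construct an open set in which almost every parameter has full functional dimension, yet shares its function with $\exp(\Omega(n^2d^2\log n))$ inequivalent parameters. We prove an upper bound that matches this exponent up to a constant whenever the depth is polynomial in the width, or the width is fixed. We also show that, on a set of positive measure, such symmetries cannot be expressed by radicals.

## 1 Introduction

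A neural network is trained through its parameters but judged by its function, and the function does not determine the parameters. For ReLU networks, two operations always preserve the function:

- **Permutation (P).** Relabel the neurons of a hidden layer.
- **Scaling (S).** Multiply a hidden neuron's incoming weights and bias by $c>0$, and its outgoing weights by $1/c$.

Grigsby, Lindsey and Rolnick (2023) call any further redundancy a *hidden symmetry*. They construct parameters that have none, and describe four mechanisms that create continuous families of them. To estimate how common hidden symmetries are, they compute the *functional dimension*, which is the rank of the derivative of the function with respect to the parameters. They show that it is full on an open set without hidden symmetries, and their experiments count a network of full functional dimension as having none.

A derivative cannot detect a second, distant parameter with the same function. One might hope that such coincidences have measure zero, or that they are few and have simple formulas. We prove the following.

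- On a set of positive measure and full functional dimension, the function leaves $\Omega(d\log n)$ bits *per parameter* undetermined, even after (P) and (S) are factored out (Theorem 4.1(i)).
- For almost every parameter of full functional dimension, at most $O(d\log nd)$ bits per parameter are undetermined (Theorem 4.1(ii)).
- On a set of positive measure and full functional dimension, another parameter with the same function exists but cannot be obtained from the given one by radicals (Theorem 4.2).

The architectures have constant hidden width and scalar output, as in those experiments.

## 2 Related Work

Rolnick and Kording (2020) recover the weights of a neuron from the set on which its pre-activation vanishes. Our proof of full functional dimension is an infinitesimal form of their idea. Open sets of identifiable parameters were constructed by Phuong and Lampert (2020), by Grigsby, Lindsey and Rolnick (2023), and by Grillo and Montúfar (2026), who cover all architectures with input and hidden widths at least two. The last paper also gives an open set of minimal networks with hidden symmetries, but those symmetries are continuous. Functional dimension was introduced by Grigsby, Lindsey, Meyerhoff and Wu (2022).

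The closest work on discrete symmetries is the classification for one hidden layer (Petzka et al., 2020; Ramakrishnan, 2026) and for generic three-layer bottleneck networks (Gegenfurtner et al., 2026). The discrete choices in those generic fibers reverse the orientations of a set of neurons. Our architectures have only $\exp(O(nd))$ such sets. Bertschinger et al. (2023) show that fitting a finite rational data set can require weights of high algebraic degree. Theorem 4.2 concerns equality on all inputs, and holds on a set of positive measure.

Our exponents are the ones Bartlett, Harvey, Liaw and Mehrabian (2019) obtain for the VC dimension. We borrow their layer-by-layer count of activation patterns, and the idea of storing many digits in one weight. The zigzag functions come from Montúfar et al. (2014) and Telgarsky (2016). A VC construction needs different stored digits to give different functions. Here they must give exactly the same function, this must survive a perturbation of all the weights, and every weight must remain detectable.

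## 3 Notation and Background

Fix the architecture $(k,n,\dots,n,1)$, with $2\le k\le n$ and hidden layers $1,\dots,d-1$. As in Grigsby, Lindsey and Rolnick (2023), the output has no bias. The parameter space is $\Omega=\mathbb R^D$, where $D\le2n^2d$. There are $H=n(d-1)$ hidden neurons, and hence $r=D-H$ weights.

Write $F_\theta$ for the network function and $\sigma(y)=\max(y,0)$. A neuron $w$ has pre-activation $z_w$ and activation $a_w=\sigma(z_w)$. It is *active* where $z_w>0$ and *off* where $z_w<0$. Its *bent hyperplane* is $\{z_w=0\}\subset\mathbb R^k$.

Two parameters are *equivalent* if (P) and (S) carry one to the other. The *multiplicity* $\operatorname{mult}(\theta)$ is the number of equivalence classes in $\{\theta'\in\Omega:F_{\theta'}=F_\theta\}$. Thus $\theta$ has no hidden symmetries exactly when $\operatorname{mult}(\theta)=1$.

The *functional dimension* of $\theta$ is the dimension of the span of the gradients $\nabla_\theta F_\theta(x)$, over all $x$ such that $F$ is smooth near $(\theta,x)$. It is at most $r$ because of (S) (Grigsby, Lindsey, Meyerhoff and Wu, 2022). It is *full* if it equals $r$.

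Call $\theta$ *general* if its entries are algebraically independent over $\mathbb Q$, every bent hyperplane has dimension at most $k-1$, and any two meet in dimension at most $k-2$. Almost every parameter is general. For the last two conditions, see Grigsby and Lindsey (2022) and Masden (2022).

## 4 Main Results

**Theorem 4.1.** *Let $2\le k\le n$.*

*(i) Suppose $n\ge17$ and $d\ge10$, and put $N=\lfloor(n-7)/5\rfloor$ and $B=\lfloor d/5\rfloor-1$. There is a nonempty open subset of $\Omega$ in which every general $\theta$ has full functional dimension and*
$$\operatorname{mult}(\theta)\ \ge\ N^{B^2N^2}\ \ge\ \exp(c\,n^2d^2\log n).$$

*(ii) Every general $\theta$ of full functional dimension satisfies*
$$\operatorname{mult}(\theta)\ \le\ \exp\big(C\,n^2d^2\min\{n,\log nd\}\big).$$

*Here $c,C>0$ are absolute constants.*

**Theorem 4.2.** *Let $2\le k\le n$, with $n$ and $d$ larger than an absolute constant. There is a nonempty open subset of $\Omega$ in which every general $\theta$ has full functional dimension and the following property. For some $\theta'$ with $F_{\theta'}=F_\theta$, no parameter equivalent to $\theta'$ has all its entries expressible by radicals over $\mathbb Q(\theta)$.*

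**Proof sketch.** For Theorem 4.1(i), we build a table of about $n^2d$ numbers into the weights. Each entry is read in one small window of inputs and passed through a zigzag with $n^{\Omega(d)}$ branches. The last ReLU erases the result between windows. All choices of branches then give the same function.

A perturbation of the weights breaks this coincidence. However, the function on each window has only three coefficients: a value and two slopes. We assign three weights to each window, and the implicit function theorem restores equality for every choice of branches.

The remaining weights must also be detectable. Three extra neurons per layer drive all the other neurons in a separate region of input space. There, the bent hyperplanes cross often enough to determine every weight outside the table, while the table itself has no effect.

For Theorem 4.2, we replace the table and zigzag by a polynomial system. Theorem 4.1(ii) follows from Bézout's theorem, applied to $r$ values of the function. Section 5 and the appendices contain the complete proofs.

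## 5 A Mechanism by Which Isolated Symmetries Arise

Put $t_j=j-\frac12$, and call $I_j=[t_j-\frac14,t_j+\frac14]$ the $j$th *window*.

**Definition 5.1.** A *vault* with windows $I_1,\dots,I_m$ is a ReLU network with one real input $t$, whose last layer is a single neuron, the *gate*. It has the following structure.

Certain layers, any two at least three apart, contain neurons designated as *rows*. The layer after each of these contains neurons designated as *columns*. The weights from rows to columns are the *stored weights*. There are exactly $3m$ of them, forming a vector $h$. All other weights and biases are fixed rational numbers. Write $g_h(t)$ for the pre-activation of the gate.

There is also a finite set $\mathcal K\subset\mathbb R^{3m}$ of *keys*, each of which satisfies:

- **(V1)** For $t\le-1$, every row and column has pre-activation at most $-1$.
- **(V2)** $g_h(t)<0$ for every $t\le m$ outside the interiors of the windows.
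- **(V3)** Apart from the gate, exactly one neuron has a pre-activation that vanishes somewhere on $I_j$. It lies in a layer before all rows, and its pre-activation on $I_j$ is a nonzero multiple of $t-t_j$.

By (V3), for $h$ near a key and $t\in I_j$,
$$g_h(t)=\Phi_{j0}(h)+\Phi_{j1}(h)(t-t_j)+\Phi_{j2}(h)|t-t_j|. \tag{1}$$
This defines a map $\Phi$ with values in $\mathbb R^{3m}$. The last requirement is:

- **(V4)** $\Phi$ takes the same value at all keys, with every $\Phi_{j0}>0$, and its derivative is invertible at each key.

**Proposition 5.2.** *Suppose a vault has at most $d-3$ layers, each with at most $n-3$ neurons. Then the coordinates of $\Omega$ can be split as $\theta=(\nu,h)$, with all biases in $\nu$, so that the following holds for some rational $\nu^0$.*

*For each key $h^0$, there are a ball $U$ centered at $(\nu^0,h^0)$ and analytic maps $\psi_{h'}:U\to\mathbb R^{3m}$, for $h'\in\mathcal K$, such that:*

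*(a) $\psi_{h'}(\nu^0,h^0)=h'$, and the coordinates of $\psi_{h'}$ are algebraic over the field of rational functions of $\theta$ with rational coefficients;*

*(b) for every $\theta=(\nu,h)\in U$, each parameter $(\nu,\psi_{h'}(\theta))$ computes $F_\theta$;*

*(c) for general $\theta\in U$, these $|\mathcal K|$ parameters are pairwise inequivalent, and $\theta$ has full functional dimension.*

The proof is in Appendices A and B. We now construct two vaults. In both, a nonnegative quantity $y$ is passed to the next layer by the always active neuron $\sigma(y+1)$. The input is passed along as $\sigma(t+2)-2=\max(t,-2)$, which we still denote by $t$.

**Lemma 5.3.** *For $N\ge2$ and $B\ge1$, there is a vault with $5B+2$ layers, width at most $5N+4$, and $N^{B^2N^2}$ keys.*

*Proof.* Let $m=BN^2$. Let $Z$ be the continuous function that takes the values $0,1,0,1,\dots$ at $0,\frac1N,\dots,1$, is affine between these points, and is constant on each side of $[0,1]$. One layer of neurons $\sigma(y-i/N)$, for $0\le i\le N$, computes $Z$. So $B$ layers compute its $B$th iterate $Z_B$, which has $N^B$ branches on $[0,1]$. No pre-activation in these layers vanishes when $0<Z_B(y)<1$.

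The first $B$ layers compute
$$u=N\,Z_B(t/N^{B+1}).$$
Divide $[0,m]$ into intervals $J_{\beta i}$ of length $N$, for $1\le\beta\le B$ and $1\le i\le N$. Since $BN\le N^B$, the function $u$ maps each of them isometrically onto $[0,N]$. Windows therefore correspond bijectively to triples $(\beta,i,i')$ with $1\le i'\le N$, through $t_j\in J_{\beta i}$ and $u(t_j)=i'-\frac12$.

The next layer uses the neurons $\sigma(u-i/2)$, for $0\le i<2N$, to compute $\delta=\operatorname{dist}(u,\mathbb Z+\frac12)$. On $I_j$ we have $\delta=|t-t_j|$, and exactly one of these pre-activations vanishes there. For $t\le m$ outside the open windows, $\delta\ge\frac14$.

Next come $B$ blocks of three layers. A distance to an interval costs two neurons. In block $\beta$:

1. The first layer computes $\operatorname{dist}(t,J_{\beta i})$ for each $i$.
2. The second computes $\operatorname{dist}(u,[i'-1,i'])$ for each $i'$. It also contains the $3N$ rows
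$$R_{ia}=\sigma\big(\varphi_a-4(N+2)\operatorname{dist}(t,J_{\beta i})\big),\qquad(\varphi_0,\varphi_1,\varphi_2)=(1,\,1+u,\,1+\delta).$$
3. The third contains the $N$ columns
$$\sigma\Big(\sum_{i,a}h_{(\beta,i,i'),a}R_{ia}-1-4\operatorname{dist}(u,[i'-1,i'])\Big).$$

Let $y$ be the sum of all columns of all blocks. Passing along $t$, $u$, $\delta$ and the running sum takes four neurons per layer. A further $B$ layers compute $Z_B(y)$, and the gate has pre-activation
$$g_h=Z_B(y)-8\delta.$$

To specify a key, choose for each window $j$ one of the $N^B$ solutions $y_j\in(0,1)$ of $Z_B(y_j)=\frac12$. Set $(h_{j0},h_{j1},h_{j2})=(1+y_j,0,0)$. This gives $N^{Bm}$ keys.

Condition (V1) is immediate, and (V2) follows from $Z_B\le1$. On the window $j=(\beta,i,i')$, the rows $R_{i0},R_{i1},R_{i2}$ and column $i'$ of block $\beta$ are active. All other rows and columns are off. The distance neurons have integer thresholds, which $t$ and $u$ avoid on windows. This proves (V3).

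For $h$ near the key, on $I_j$,
$$g_h=\tfrac12\pm N^B\Big(\sum_ah_{ja}\varphi_a-1-y_j\Big)-8|t-t_j|.$$
On $I_j$, the functions $\varphi_a$ form a basis of the span of $1$, $t-t_j$ and $|t-t_j|$. So the derivative of $\Phi$ is block diagonal and invertible. At every key, $(\Phi_{j0},\Phi_{j1},\Phi_{j2})=(\frac12,0,-8)$. This proves (V4). ∎

**Lemma 5.4.** *There is a vault with two keys, one of which is rational, while the other has as a coordinate the real root $\vartheta$ of $X^5-X-1$.*

*Proof.* Take $m=6$. The polynomial
$$\chi(X)=X^6-X^5-X^2+1=(X-1)(X^5-X-1)$$
has the simple positive roots $1$ and $\vartheta$.

The first layer computes $t_-=\sigma(-t)$, the distances $D_j=\operatorname{dist}(t,[j-1,j])$, and a function $\delta$ equal to $\operatorname{dist}(\sigma(t),\mathbb Z+\frac12)$ for $t\le6$. It uses one neuron with threshold $t_j$ for each $j$, and its other thresholds are integers. All computed quantities are passed along.

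Write $[y]_j$ for a neuron $\sigma(y-LD_j)$, where $L$ is a large integer. In each use below, $y$ is positive on $I_j$, and is bounded above independently of $L$ on the other windows and for $t\le-1$. So $[y]_j=y$ on $I_j$, and its pre-activation is at most $-1$ on those other sets.

Put $y_0=1$. For $\beta=1,\dots,6$, add a block of three layers with one row $R_\beta$, one column $y_\beta$ and one stored weight $X_\beta$:
$$R_\beta=\sigma\Big([y_{\beta-1}]_6+\sum_{j<6}[1]_j-t_-\Big),\qquad y_\beta=\sigma(X_\beta R_\beta-t_-).$$
For positive stored weights, $y_\beta=X_1\cdots X_\beta$ on $I_6$, and $y_\beta=X_\beta$ on the other windows.

A seventh block of three layers has the twelve rows $[t]_j$ and $[1+\delta]_j$ in its second layer, followed by the column
$$y_7=\sigma\Big(1-2t_-+\sum_j\big(h_{j1}[t]_j+h_{j2}[1+\delta]_j\big)\Big).$$
There are $18$ stored weights in all. With another large integer $L'$, set
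$$g_h=\sum_{j<6}[y_7+y_j-y_{j+1}]_j+[y_7+y_6-y_5-y_2+1]_6-L'\delta.$$

Both keys have all $h_{j1}=h_{j2}=0$. In one, every $X_\beta$ is $1$; in the other, every $X_\beta$ is $\vartheta$. Conditions (V1) and (V3) hold by construction, and (V2) holds once $L'$ is large.

At both keys, $g_h=1-L'|t-t_j|$ on $I_j$. Near them, $\Phi_{j1}=h_{j1}$ and $\Phi_{j2}=h_{j2}-L'$. Up to terms that do not involve the $X_\beta$, the six functions $\Phi_{j0}$ are
$$X_j-X_{j+1}\quad(j<6),\qquad X_1\cdots X_6-X_1\cdots X_5-X_1X_2.$$
The Jacobian determinants at the keys are therefore $\pm\chi'(1)$ and $\pm\chi'(\vartheta)$, both nonzero. This proves (V4). ∎

## 6 Conclusions and Further Questions

For almost every parameter, full functional dimension guarantees that the function has finitely many representations up to (P) and (S). Theorem 4.1 shows how little more it guarantees. When the depth is polynomial in the width, the logarithm of that number can be of order $n^2d^2\log n$, and no larger.

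Our open sets are small, and they require greater depth and width than the experiments of Grigsby, Lindsey and Rolnick (2023). The results therefore limit what a rank computation can certify, without contradicting the trends observed there. It would be useful to know how likely isolated symmetries are at initialization, and the least depth at which the multiplicity can reach $\exp(\Omega(n^2))$. For depth superpolynomial in a growing width, our exponents differ by a factor of at most $O(\log(nd)/\log n)$, as do the VC bounds of Bartlett et al. (2019).

## References

- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2023.
- A. Engler, A. Prestel. *Valued Fields*. Springer, 2005.
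- J. M. Gegenfurtner, M. Grillo, G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.
- J. E. Grigsby, K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. *SIAM J. Appl. Algebra Geom.*, 2022.
- J. E. Grigsby, K. Lindsey, R. Meyerhoff, C. Wu. Functional dimension of feedforward ReLU neural networks. arXiv:2209.04036, 2022.
- J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.
- M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.
- G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
- H. Petzka, M. Trimmel, C. Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. *Northern Lights Deep Learning Workshop*, 2020.
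- M. Phuong, C. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.
- P. Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.
- D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

## Appendix A. Placing a Vault in a Fully Connected Network

### A.1 The construction

Prepend layers that pass along $t$ until the vault has $d-3$ layers, and number them $3,\dots,d-1$. Pad each to width $n-3$ with neurons of constant pre-activation $-1$. Conditions (V1)–(V4) still hold.

Write $(\xi,\zeta)$ for the first two input coordinates. For $c\in\mathbb R^3$, define
$$\Sigma(c)=c_1+c_2+c_3,\qquad\Delta(c)=c_1-c_2,\qquad Mc=4c-\Sigma(c)(1,1,1).$$
Since $\Sigma(Mc)=\Sigma(c)$, every $c\ge0$ satisfies
$$\Sigma(c)\le\Sigma(\sigma(Mc))\le4\Sigma(c),\qquad\Delta(c)\ge0\ \Longrightarrow\ \Delta(\sigma(Mc))\ge0. \tag{2}$$

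For $\ell\ge2$ and $\mu=4^{\ell-2}$, put
$$v^\ell=(1+2\zeta)(1,1,1)+\mu\,(\xi-\zeta,\ -\xi-\zeta,\ 2\zeta).$$
Then $v^{\ell+1}=Mv^\ell$. The entries of $v^\ell$ form a basis of the affine functions of $(\xi,\zeta)$, and
$$(\mu+1)v^\ell_1+(\mu+1)v^\ell_2+(\mu-2)v^\ell_3=3\mu. \tag{3}$$
All coefficients in (3) are nonzero.

The network depends on positive rational constants $\kappa$, $(\varepsilon_w)$, $\Lambda$ and $\gamma$, which will be chosen in that order.

**Layer 1** contains $p=\sigma(\xi+10)$, $q=\sigma(\zeta+20)$, and $n-2$ *workers* $\sigma(\Lambda^{-1}(2\zeta-\xi-\varepsilon_w))$. Let $\alpha$ be the activation vector of this layer. Let $P$ be the sum of all its entries except $q$.

**Layer 2** contains three *carriers*, with activation vector
$$c^2=\sigma(P+q-29,\ \ q-P-9,\ \ 4q-79).$$
Its workers are the *signal* $s=\sigma(60-4P-q)$ and $n-4$ neurons $\sigma(4P+q-60-\varepsilon_w)$.

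**Layer $\ell\ge3$** contains three carriers $c^\ell=\sigma(Mc^{\ell-1}-\gamma(1,1,1))$. Its workers are the neurons of layer $\ell$ of the vault, whose input is $t=m(s-59)$. We add $\Lambda^{\ell-2}f_w(c^{\ell-1})$ to the pre-activation of each worker $w$. The linear form $f_w$ is defined by
$$f_w=\Delta-\varepsilon_w\Sigma\ \text{ for rows},\qquad f_w=-\Delta-\varepsilon_w\Sigma\ \text{ for columns},$$
$$f_w(v^{\ell-1})=\xi+(-1)^\ell\kappa\zeta-\varepsilon_w\ \text{ for other workers}.$$

All output weights are $1$, and all unspecified weights are $0$. The vector $h$ consists of the stored weights, and $\nu$ consists of all other coordinates.

### A.2 Bent hyperplanes determine the weights that are not stored

Call an input *lit* if each of the layers $2,\dots,d-1$ has an active carrier there. For a hidden neuron $w$, let $\phi_w(x)$ list the constant $1$ and the inputs to $w$, omitting the rows if $w$ is a column.

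Call $w$ *pinned* if the vectors $\phi_w(x)$ span a subspace of codimension at most one as $x$ ranges over the lit points where $z_w$ changes sign. Here "changes sign" means that $z_w$ takes both signs in every neighborhood of $x$.

This property is invariant under (S). It is also open in the parameters, because finitely many points suffice to span, and each sign change persists at a nearby lit point.

Use (S) to divide the activation of each worker in layer $\ell$ by $\Lambda^{\ell-2}$. Set $\gamma=0$ and let $\Lambda\to\infty$. The hidden layers converge to a network that we call the *skeleton*. In it, no hidden neuron receives input from a worker, $P$ is replaced by $p$, and a worker in layer $\ell\ge3$ has pre-activation $f_w(c^{\ell-1})$.

**Lemma A.1.** *For suitable $\kappa$ and $(\varepsilon_w)$, every hidden neuron of the skeleton is pinned.*

*Proof.* By (2), a point is lit as soon as a carrier of layer 2 is active. Each first-layer hyperplane has a relatively open lit piece. For the workers it lies near the origin, and for $p$ and $q$ it lies near $(\xi,\zeta)=(-10,20)$ and $(30,-20)$. So layer 1 is pinned.

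For the other layers, work in the $(\xi,\zeta)$-plane. Put
$$T_1=\{\xi>-10,\ \zeta>-20\},\qquad T_\ell=T_{\ell-1}\cap\{v^\ell>0\}.$$
On $T_{\ell-1}$, all pre-activations of layer $\ell$ are affine, and those of the carriers equal $v^\ell$. Write $L_w$ for the zero line of the affine function belonging to $w$. The set $T_3$ is the open triangle with vertices $(0,\frac12)$ and $(\pm\frac3{10},-\frac1{10})$. Moreover, $v^{\ell+1}\ge0$ implies $v^\ell>0$. Thus each $T_\ell$ with $\ell\ge3$ is a triangle whose closure lies in $T_{\ell-1}$.

*Layer 2.* The line $2\zeta=\xi$ crosses the three carrier lines at $(-\frac23,-\frac13)$, $(2,1)$ and $(-\frac12,-\frac14)$. It crosses $4\xi+\zeta=0$ at the origin. All four points are lit. For small distinct offsets, a lit segment of each $L_w$ therefore crosses the $n-2$ worker lines of layer 1 at distinct points.

On this segment, $1,p,q$ span the affine functions, and each worker has its own kink. So $\phi_w$ spans $n$ of its $n+1$ dimensions.

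*Layer $\ell+1$, for $\ell\ge2$.* We arrange two properties for each neuron $w$ of this layer.

1. The line $L_w$ crosses the lines of all workers listed in $\phi_w$, at distinct points of $T_\ell$.
2. The line $L_w$ leaves $T_\ell$ at a point of $T_{\ell-1}$ where exactly one entry of $v^\ell$ vanishes.

Suppose $w$ is a carrier and $\ell\ge3$. The axis $\xi=0$ crosses $L_w$ at the apex or the base midpoint of $T_{\ell+1}$, both of which lie in $T_\ell$. The worker lines of layer $\ell$ approach this axis as $\kappa$ and the offsets tend to zero, so they too cross $L_w$ in $T_\ell$. At the ends of $L_w\cap T_\ell$, the vector $v^\ell$ is proportional to a permutation of $(1,3,0)$. This gives property 2.

If $w$ is a carrier and $\ell=2$, then $4\xi+\zeta=0$ crosses $L_w$ at height $\zeta=\frac13$, $1$ or $-\frac1{10}$, inside $T_2$. Suitable exit points are $(\mp\frac38,-\frac14)$ and $(-\frac9{10},-\frac1{10})$.

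Now suppose $w$ is a worker. For small $\kappa$ and offsets, $L_w$ leaves $T_\ell$ near the midpoint of the side $v_3^\ell=0$. Fix $\kappa\in(0,\frac14)$ small enough for all these requirements. At zero offsets, all worker lines pass through the origin. Two such lines in consecutive layers are distinct unless they belong to a row and a column following it; this uses the spacing of the row layers. Those pairs are omitted from $\phi_w$. So the required crossings exist for small offsets.

Finally, changing a worker's offset moves its crossing along $L_w$. We can therefore choose small positive rational offsets for which the crossings on each $L_w$ are distinct.

Suppose $\phi_w$ lists $b$ workers, so that it has $b+4$ entries. By property 1, its values on $L_w\cap T_\ell$ span $b+2$ dimensions. They all satisfy relation (3), with $c^\ell$ in place of $v^\ell$.

Consider a small open half-disc just outside $T_\ell$, centered at the exit point. There exactly one carrier of layer $\ell$ is off, so this relation fails. The half-disc is lit, and $z_w$ is affine on it. Since $z_w$ changes sign along the bounding diameter, it also changes sign inside. This supplies one more dimension, and $w$ is pinned. ∎

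### A.3 The stored weights act only near the windows

Regard $\alpha\in\mathbb R^n_{\ge0}$ as the input to layer 2. Its *inner zone* is the compact set $4P+q\le3$, and its *outer zone* is $4P+q\ge3$.

**Lemma A.2.** *Let $\gamma=0$, let $h$ be a key, and let $\Lambda$ be large. For all parameters near the constructed one, all $\alpha$ in the outer zone, and every row layer, either all its rows are off or all columns of the next layer are off.*

*Proof.* First take the constructed parameter, and put $\rho=\Sigma(c^2)$. Let $z_w^{\rm vault}(t)$ be the pre-activation of $w$ in the vault alone. By (2), the Lipschitz property of $\sigma$, and induction on $\ell\ge3$, a worker in layer $\ell$ satisfies
$$z_w=z_w^{\rm vault}(t)+\Lambda^{\ell-2}f_w(c^{\ell-1})+O(\Lambda^{\ell-3}\rho).$$
The implied constant is independent of $\alpha$ and of $\Lambda\ge1$.

In the outer zone, $t\le-2m$. So (V1) bounds the first term by $-1$ for rows and columns. Let $\ell$ be a row layer and $\varepsilon=\min_w\varepsilon_w$. If $\Delta(c^{\ell-1})\le0$, then $f_w(c^{\ell-1})\le-\varepsilon\rho$ for each of its rows. Otherwise, (2) gives $\Delta(c^\ell)\ge0$, and $f_w(c^\ell)\le-\varepsilon\rho$ for each following column.

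For large $\Lambda$, all neurons in one of the two groups thus satisfy
$$z_w\le-1-\rho\le-\tfrac1{30}(1+\|\alpha\|_1).$$
The last step uses $\rho\ge\max(0,\|\alpha\|_1-29)$.

A perturbation of size $\eta\le1$ in layers $2,\dots,d-1$ changes each pre-activation by $O(\eta(1+\|\alpha\|_1))$. So the conclusion persists for small $\eta$. A perturbation of layer 1 only changes which vectors $\alpha$ occur. ∎

Fix $\Lambda$ so large that, for $\gamma=0$ and every key, Lemma A.2 applies and every hidden neuron is pinned. Both conclusions hold on a neighborhood, so we may then fix a small rational $\gamma>0$. This defines $\nu^0$.

## Appendix B. Proof of Proposition 5.2

**Step 1: equal functions.** Consider $(\nu^0,h')$ for a key $h'$. In the inner zone, every neuron of layer 2 except the signal is off. Later carriers have pre-activation $-\gamma$, and padding neurons have pre-activation $-1$. By compactness, all these neurons remain off for nearby parameters. In the inner zone, therefore,
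$$F_{(\nu,h)}=W_{\rm gate}\,\sigma(g_{\nu,h}(t)),\qquad t=m(s-59),$$
where $W_{\rm gate}$ is the gate's output weight and $g_{\nu,h}$ belongs to a slightly perturbed vault. The variable $t$ stays in an arbitrarily small neighborhood of $[-2m,m]$. By (V2) and compactness, the gate is off outside the windows.

By (V3), formula (1) persists on each window, with a kink $t_j(\nu)$ that does not depend on $h$. Near each $(\nu^0,h')$, its coefficients $\Phi(\nu,h)$ are rational functions with rational coefficients.

By (V4) and the analytic implicit function theorem, on a small ball $U$ around $(\nu^0,h^0)$ there are analytic maps satisfying
$$\Phi(\nu,\psi_{h'}(\nu,h))=\Phi(\nu,h),\qquad\psi_{h'}(\nu^0,h^0)=h'.$$
A nondegenerate solution of a rational system is algebraic over the field of coefficients. This proves (a).

The parameters $(\nu,h)$ and $(\nu,\psi_{h'}(\nu,h))$ give the same output in the inner zone. In the outer zone, their activations agree layer by layer. The only layers to check are those containing columns. If the preceding rows are all off, the stored weights contribute nothing. Otherwise, Lemma A.2 shows that the columns are off in both networks. This proves (b).

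Shrink $U$ so that every hidden neuron is pinned throughout it. For the remaining steps, let $\theta\in U$ be general.

**Step 2: inequivalence.** The parameters in (b) are distinct when $U$ is small, and they share $\nu$. Suppose a nontrivial permutation and scaling carries one to another. Consider the first layer on which it acts nontrivially.

Record for each neuron its bias and its weight from $\xi$, from $p$, or from the first carrier, according to the layer. These pairs are entries of $\nu$, so they are the same in both parameters. They are nonzero and pairwise nonproportional, since $\theta$ is general. The action on this layer must then be trivial, a contradiction.

**Step 3: the derivative determines $\nu$ up to scaling.** Let $\dot\theta$ be a direction such that $\dot F(x)=0$ wherever no pre-activation vanishes. We will show that $\dot\theta$ is a combination of the $H$ infinitesimal scalings.

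Fix a hidden neuron $w$ and finitely many points witnessing that it is pinned. Near each, its bent hyperplane separates a ball, and so has dimension $k-1$. As $\theta$ is general, we can move the points slightly so that they lie on no other bent hyperplane and still witness that $w$ is pinned.

Near such a point $x$, and for parameters near $\theta$,
$$F=G+\omega\,\sigma(z_w),$$
where $G$ and $z_w$ are polynomials in the parameters and the input. The factor $\omega$ is the sum of the weight products along active paths from $w$ to the output. Such a path exists because $x$ is lit, so $\omega\ne0$ by algebraic independence. The limits of $\dot F$ from the two sides of the bent hyperplane differ by $\omega\dot z_w(x)$. Hence
$$\dot z_w(x)=0. \tag{4}$$

Suppose that, after subtracting scalings, $\dot\theta$ vanishes on all coordinates of $\nu$ in layers before $\ell$. Let $w$ lie in layer $\ell$. Lit points belong to the outer zone, where stored weights do not affect activations. So the inputs to $w$ have zero derivative at the witness points. If $w$ is a column, the preceding rows are off at those points, by Lemma A.2.

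Let $b_w$ be the vector formed by the bias of $w$ and its incoming weights that are not stored. By (4), both $b_w$ and $\dot b_w$ annihilate $\phi_w(x)$ at every witness point. Since $w$ is pinned and $b_w\ne0$, the vector $\dot b_w$ is a multiple of $b_w$. Subtract that multiple of the scaling at $w$. This affects only the incoming parameters of $w$ and layer $\ell+1$.

By induction, we may assume that $\dot\theta$ involves only stored weights and output weights $W_w$. At lit points we then have $\sum_w\dot W_wa_w=0$, where $w$ ranges over the last hidden layer. Each of these activations has a kink at a lit point where the others are affine. Hence every $\dot W_w=0$.

**Step 4: the derivative determines $h$.** Now $\dot\theta=(0,\dot h)$. Consider the segment $\xi=-20$, $-20<\zeta<-19$, with all other input coordinates zero. At $\nu^0$, it has $P=0$ and $t=m(1-q)$, so $t$ sweeps through every window. This remains true on $U$ if $U$ is small.

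Since $\Phi_{j0}>0$, the gate is active on both sides of $t_j(\nu)$. At nearby points of the segment other than the kink, no pre-activation vanishes. So $\dot F=0$ forces the derivatives of all three coefficients $\Phi_{ja}$ to vanish. The derivative of $\Phi$ in $h$ is invertible on $U$, and therefore $\dot h=0$.

The functional dimension is thus $D-H$, which completes (c). ∎

## Appendix C. Proofs of the Main Theorems

**Proof of Theorem 4.1(i).** We have $N\ge2$, $B\ge1$, $5N+4\le n-3$ and $5B+2\le d-3$. Apply Proposition 5.2 to the vault of Lemma 5.3. The second inequality follows from $N\ge\max(2,n/11)$ and $B\ge d/14$. ∎

**Proof of Theorem 4.1(ii).** We use three standard results.

- *Jacobian criterion.* Polynomials over $\mathbb Q$ are algebraically independent exactly when their gradients are linearly independent over the field of rational functions.
- *Bézout's theorem.* A system of $r$ equations of degree at most $d$ in $r$ unknowns has at most $d^r$ isolated complex solutions.
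- *Warren's bound*, in the form of Bartlett et al. (2019, Lemma 17). For $E\ge D$ polynomials $p_i$ of degree at most $d$ on $\mathbb R^D$, the vector $(\mathbf 1[p_i>0])_i$ takes at most $2(2eEd/D)^D$ values.

Choose $r$ smooth inputs $x_i$ at which the gradients $\nabla_\theta F_\theta(x_i)$ are independent. By continuity, we may take them to be rational. No pre-activation vanishes at a rational input, because the entries of $\theta$ are algebraically independent. The numbers $Y_i=F_\theta(x_i)$ are thus values at $\theta$ of rational polynomials with independent gradients. Hence $Y_1,\dots,Y_r$ are algebraically independent.

Suppose $F_{\theta'}=F_\theta$. We do not assume that $\theta'$ is general. Rescale it so that every bias lies in $\{-1,0,1\}$, and let $W'\in\mathbb R^r$ be its vector of weights. Record its biases, and which neurons are active at each $x_i$. This record determines rational polynomials $Q_i$ of degree at most $d$ such that
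$$Q_i(W')=Y_i\qquad(1\le i\le r).$$

Since the $Y_i$ are algebraically independent, so are the polynomials $Q_i$, and so are the $r$ entries of $W'$. The Jacobian determinant of $Q$ is therefore a nonzero rational polynomial, and it does not vanish at $W'$. So $W'$ is an isolated complex solution. Each record accounts for at most $d^r$ classes.

There are at most $3^H$ choices of biases. Once the activation patterns of earlier layers are fixed, the $rn$ pre-activations of the next layer at the points $x_i$ are polynomials of degree at most $d$ on $\Omega$. They have at most $2^{Dn}$ patterns. Padding the list to $E=Dn$ and applying Warren's bound shows that they also have at most $2(2end)^D$. Consequently,
$$\operatorname{mult}(\theta)\le3^H\,d^r\,\min\{2^{Dn},\ 2(2end)^D\}^{d-1}.$$
The result follows from $H,r\le D\le2n^2d$. ∎

**Proof of Theorem 4.2.** Apply Proposition 5.2 to the vault of Lemma 5.4, taking $h^0$ to be the rational key and $h'$ the other key. The center $\theta^0$ of $U$ is rational. Some coordinate $X$ of $\psi_{h'}$ satisfies $X(\theta^0)=\vartheta$.

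Let $\theta\in U$ be general, and put $\theta'=(\nu,\psi_{h'}(\theta))$. Suppose a parameter $\theta''$ equivalent to $\theta'$ is expressible by radicals over $\mathbb Q(\theta)$. The scaling factors relating them are ratios of biases of $\theta''$ to biases of $\theta$. So $X(\theta)$ is expressible by radicals too.

Let $K$ be the field of rational functions on $\Omega$ with rational coefficients. Evaluation at $\theta$ is an isomorphism $K\cong\mathbb Q(\theta)$. It takes the minimal polynomial of the function $X$ to that of the number $X(\theta)$. The normal closure $\widetilde K$ of $K(X)$ over $K$ therefore has solvable Galois group.

Taylor expansion at $\theta^0$ embeds $K(X)$ in the iterated Laurent series field $\mathbb R((\tau_1))\cdots((\tau_D))$. Because $\theta^0$ is rational, elements of $K$ have rational coefficients. For the lexicographic valuation, $K$ thus has residue field $\mathbb Q$, while $X$ has residue $\vartheta$.

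Extend this valuation to $\widetilde K$. In residue characteristic zero, a finite Galois extension has a Galois residue extension, whose group is a quotient of a subgroup of the original group (Engler and Prestel, 2005, §5.2). Hence $\vartheta$ lies in a solvable Galois extension of $\mathbb Q$. This is impossible, because $X^5-X-1$ has Galois group $S_5$. ∎
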